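# Sample Size Exponents and Optimal Kernels for Testing Normality Against Normal Mixtures in High Dimensions

Claude

*Autonomous unpublished manuscript*

We ask how many observations are needed to test the $d$-variate standard normal distribution against all normal mixtures, with any number of components, whose component covariances are at least $\sigma^2I$. The answer is exponential in $d$. We determine the exponent exactly, in closed form, for every fixed $\sigma$ below an absolute constant. For small $\sigma$ the sample size is close to $\{2/(\sigma\sqrt e)\}^{d/2}$, exponentially more than the usual square-root rule predicts. A single quadratic distance test attains the exponent. Its kernel is built from one that lies between the normal and Pearson-normal kernels. A restriction on $\sigma$ is necessary: for $\sigma$ near one the formula fails, and the noncentrality index of every kernel vanishes at sample sizes where other tests succeed.

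KEY WORDS: High-dimensional testing; Linear programming bound; Midpower lemma; Minimax testing; Pearson-normal kernel; Quadratic distance.

## 1. INTRODUCTION

The power of a quadratic distance test depends on its kernel. Lindsay, Markatou, and Ray (2014), hereafter LMR, developed tools for choosing the kernel and applied them to testing normality against normal mixtures in up to 16 dimensions. They found that the best degrees of freedom grow almost exponentially with dimension, and that the best bandwidth does not shrink with sample size. Their Pearson-normal kernel performed worse than the normal kernel, and they suggested designing a kernel specifically for mixtures.

Their study raises three questions. How many observations does the problem require? Which kernel is best? Can that kernel match the best test of any kind? We study these questions on the exponential scale, without restricting the mixing distribution.

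*Definition 1.* Fix $0<\sigma<1$, and put $\rho=1-\sigma^2$ and $G=N(0,I_d)$. The class $\mathcal M_\sigma$ consists of the laws of
$$X=\sqrt\rho\,U+\sigma Z,$$
where $Z\sim G$ and $U$ is independent of $Z$ with arbitrary law $\pi$. For $0<\epsilon<1$, an *alternative* is an $F\in\mathcal M_\sigma$ with total variation distance $\mathrm{TV}(F,G)\ge\epsilon$. The *midpower sample size* $n^*$ is the least $n$ at which some test of $G$ of size 0.05 has power at least 0.5 against every alternative.

This class contains every normal mixture whose component covariances are at least $\sigma^2I_d$. Define
$$a=\frac{\rho}{1-\rho^2},\qquad P=\frac{1+\sqrt{1+16a^2}}2,\qquad c=\frac{P-1}2-a\rho,$$
$$I=\log\frac1\sigma,\qquad \mathcal E=\frac12\log(1+\rho)+\frac14\log P-c,\qquad J=I-\mathcal E .$$
For a nonnegative definite kernel $K$, let $\mathbb D_K(F,G)=\iint K\,d(F-G)\,d(F-G)$. Let $U_n$ be its unbiased $U$-statistic estimator, and let $\varpi_0$ be the null second moment of the $G$-centered kernel. LMR's *noncentrality index* is $\mathrm{NCI}_K(F)=n\mathbb D_K(F,G)/\sqrt{2\varpi_0}$.

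*Theorem 1.* There are absolute constants $0<\sigma_0<\sigma_0'<1$ such that the following hold for fixed $\sigma$ and $\epsilon$, as $d\to\infty$.

(a) For every $\sigma$,
$$\mathcal E\le\liminf d^{-1}\log n^*\le\limsup d^{-1}\log n^*\le I .$$

(b) If $\sigma\le\sigma_0$, then $d^{-1}\log n^*\to\mathcal E$. Moreover, for every $\xi>0$ and $n\ge e^{(\mathcal E+\xi)d}$, the size 0.05 test that rejects for large $U_n$, with the kernel (8), has power tending to one uniformly over the alternatives. This kernel depends only on $d$ and $\sigma$.

(c) If $\sigma\ge\sigma_0'$, then $\liminf d^{-1}\log n^*\ge I-2J/3>\mathcal E$. Moreover, for some $\xi>0$ and all $n\le e^{(I+\xi)d}$, we have $\sup_K\inf_F\mathrm{NCI}_K(F)\to0$, the infimum being over alternatives.

The quantity $I$ is a Gaussian channel capacity, so $\sigma^{-d}$ counts the distinguishable component locations. Testing a uniform distribution on $M$ cells takes about $\sqrt M$ observations (Paninski 2008), which suggests $n^*\approx\sigma^{-d/2}$. This guess is wrong by an exponential factor, because
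$$\mathcal E=\frac12\log\frac{2}{\sigma\sqrt e}+O(\sigma^2)\qquad(\sigma\to0).$$

Table 1. Growth of the sample size per added dimension

| $\sigma^2$ | Square-root rule $e^{I/2}$ | $e^{\mathcal E}$ | Normal kernel bound (Remark 1) | $e^{I}$ |
|---|---|---|---|---|
| 0.5 | 1.189 | 1.268 | 1.316 | 1.414 |
| 0.1 | 1.778 | 1.946 | 2.088 | 3.162 |
| 0.01 | 3.162 | 3.481 | 3.756 | 10 |

Minimax theory for goodness of fit mostly gives rates in $n$ for fixed $d$ (Ingster and Suslina 2003; Arias-Castro, Pelletier, and Saligrama 2018). The same is true of optimality results for kernel tests (Li and Yuan 2019; Hagrass and Sriperumbudur 2026). Yan and Zhang (2022) treated kernel tests when $n$ is polynomial in $d$. For mixtures, Diakonikolas, Kane, and Stewart (2017) proved a testing lower bound for two components, and Banks et al. (2018) studied a fixed number of randomly placed components. Biroli and Mézard (2024) studied kernel density estimators with exponential $n$. We know of no earlier determination of the exponent in Theorem 1(b).

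Section 3 proves (a) and (c). Section 4 constructs the kernel. Section 5 gives a geometric lemma on close pairs of points, which Section 6 uses to prove (b).

## 2. PRELIMINARIES

We write $A\lesssim B$ for $A\le e^{o(d)}B$, with $\sigma$ fixed. Such bounds are uniform in $\pi$ and in auxiliary parameters ranging over compact sets. From Section 4 on, $\eta$ denotes a quantity, not always the same, bounded by a function of $\sigma$ alone that vanishes as $\sigma\to0$.

Densities are taken with respect to $G$. Let $\ell_u$ be the density of $N(\sqrt\rho u,\sigma^2I_d)$. Then $\int\ell_u\ell_{u'}dG$ is the Pearson-normal, or Mehler, kernel
$$\Pi_\rho(u,u')=(1-\rho^2)^{-d/2}\exp\Big\{a\,u\cdot u'-\frac{a\rho}2(|u|^2+|u'|^2)\Big\}=\sum_\nu\frac{\rho^{|\nu|}}{\nu!}H_\nu(u)H_\nu(u'),$$
where the $H_\nu$ are Hermite polynomials.

Define shells $T_q=\{u:\big||u|^2-qd\big|\le d^{2/3}\}$, and let $T=T_1$. For $u\in T$, let $\ell_u^\circ$ be $\ell_u$ restricted to the set where $|x|^2-d$ and $x\cdot u-\sqrt\rho\,d$ are at most $2d^{2/3}$ in absolute value. Uniformly in $u\in T$,
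$$\ell_u^\circ\lesssim\sigma^{-d},\qquad\int\ell_u^\circ\,dG\to1. \tag{1}$$
On its support, the cosine between $x$ and $u$ is $\sqrt\rho+O(d^{-1/3})$. By Chebyshev's inequality,
$$\sup_{u\notin T}\Pr\big\{\big||X|^2-d\big|\le d^{0.6}\mid U=u\big\}\to0. \tag{2}$$

For unit vectors $\omega,\omega'$ we write $s=\omega\cdot\omega'$ and $y=1-s$. Under the uniform distribution, $s$ has density proportional to $(1-s^2)^{(d-3)/2}$. Consider two caps with angular radius $\arcsin\sqrt\beta$ and centers $\omega,\omega'$, where $\beta\le1/4$ and $y\le3\beta/2$. Their intersection lies in a cap about the bisector, so its uniform measure is
$$\lesssim\Big\{\beta\,\frac{1-y/(2\beta)}{1-y/2}\Big\}^{d/2}. \tag{3}$$

## 3. BOUNDS FOR ARBITRARY TESTS

### 3.1 Random Mixtures

Let $R$ have the law of $|Z|$ given $Z\in T$, and put $\bar\ell_\omega=E\ell_{R\omega}$. Define $\mathcal K(s)=\int\bar\ell_\omega\bar\ell_{\omega'}dG$. Let $Z_k$ be the reproducing kernel of the polynomials of degree at most $k$ on the sphere, a space of dimension $D\le\binom{d+k}k$. Let $\mathcal K_>$ be the part of $\mathcal K$ orthogonal to that space.

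Fix $w\in(\epsilon,1)$ and a small $\xi>0$. Draw $M=\lfloor e^{(I-\xi)d}\rfloor$ independent uniform directions $\omega_i$, and set
$$f=f_0+\frac wM\sum_i\bar\ell_{\omega_i},\qquad f_0=1-\frac wM\sum_i\int Z_k(\omega_i,\omega)\bar\ell_\omega\,d\omega . \tag{4}$$
Call the draw *valid* if $(w/M)\sum_iZ_k(\omega_i,\cdot)\le G(T)$. Since
$$1=\int_{T^c}\ell_u\,dG(u)+G(T)\int\bar\ell_\omega\,d\omega,$$
a valid draw makes $f_0$ a nonnegative mixture of the $\ell_u$, so $f$ defines a member of $\mathcal M_\sigma$. The reproducing property gives $\sup|M^{-1}\sum_iZ_k(\omega_i,\cdot)-1|=O_p(D/\sqrt M)$. Hence the draw is valid with probability tending to one if $D^2=o(M)$.

The component $\bar\ell_{\omega_i}$ concentrates on a cone about $\omega_i$ of $G$-measure $\lesssim\sigma^d$. Thus every valid draw has $\mathrm{TV}\ge w-o(1)$ and is an alternative for large $d$.

The next lemma is an instance of the truncated second moment method.

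*Lemma 1.* Let $J'>0$ and $p=\max\{2,(I-\xi)/J'\}$. Suppose that $D^2=o(M)$ and
$$\|\mathcal K_>\|_2\lesssim e^{J'd},\qquad\|\mathcal K_>\|_p^p\lesssim e^{p(p-1)J'd}.$$
Then $\liminf d^{-1}\log n^*\ge I-J'-2\xi$.

*Proof.* Let $\lambda=e^{-(J'+\xi)d}$, and take a Poisson number of observations with mean $n=M\lambda/w$. Under (4), the sample consists of a background with intensity $nf_0$ and $M$ clusters with independent Poisson$(\lambda)$ sizes. Since $M\lambda^p\to0$, with probability tending to one no cluster has more than $p$ points.

For an independent draw $f'$, put
$$g(\omega)=\int\bar\ell_\omega f'dG=1+\frac wM\sum_j\mathcal K_>(\omega\cdot\omega_j'),$$
$$Y=\lambda(g-1),\qquad\Xi=M\int(Y^2+e\,2^p|Y|^p)\,d\omega .$$
Rosenthal's inequality gives
$$E\,\Xi\le C_p\big\{\lambda^2\|\mathcal K_>\|_2^2+M^{1-p/2}\lambda^p\|\mathcal K_>\|_2^p+M^{2-p}\lambda^p\|\mathcal K_>\|_p^p\big\}\to0 .$$

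Restrict the joint law of the draw and the sample to valid draws with $\Xi\le(E\Xi)^{1/2}$ and to clusters of size at most $p$. Let $\Lambda$ be the density of the resulting sample measure relative to the null. Then $E_0\Lambda\to1$.

To bound $E_0\Lambda^2$, drop the cluster restriction in one factor. That factor becomes an average of likelihood ratios $\prod_xf'(x)$, which we integrate against the other factor. The background contributes $\exp\{n\int(f'-1)f_0\,dG\}=1$, because $g-1$ is orthogonal to $Z_k(\omega_i,\cdot)$. A cluster at $\omega$ contributes
$$e^{-\lambda}\sum_{j\le p}\frac{(\lambda g)^j}{j!}\le1+Y+Y^2+e\,2^p|Y|^p .$$
For $Y\le1$ this follows by comparison with $e^Y$, and for $Y>1$ it follows from $\lambda g\le2Y$. Now integrate over the independent cluster directions without restriction. Since $\int Y\,d\omega=0$, we obtain $E_0\Lambda^2\le\exp\{(E\Xi)^{1/2}\}\to1$.

Thus $\Lambda\to1$ in $L_2$, and no test has average power exceeding its size by more than $o(1)$. The same holds for a fixed sample of size $\lfloor n/2\rfloor$. □

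### 3.2 Proof of Theorem 1(a)

Let $\chi(\lambda)=\max_t\{\lambda t+\frac12\log(1-t^2)\}$. The maximizer solves $t/(1-t^2)=\lambda$, so it is $\rho$ at $\lambda=a$ and $2a/P$ at $\lambda=2a$. We have $\mathcal K(s)\lesssim e^{d\{as-\chi(a)\}}$. Therefore
$$\|\mathcal K\|_p^p\lesssim e^{d\Psi(p)},\qquad\Psi(p)=\chi(pa)-p\chi(a),$$
with $\Psi(0)=\Psi(1)=0$ and $\Psi(2)=2J>0$.

The derivative $\chi'$ is the inverse of an increasing convex function, so $\chi''$ decreases on $[0,\infty)$. Hence the second divided difference $\Psi(p)/\{p(p-1)\}$ decreases, and $\Psi(p)\le p(p-1)J$ for $p\ge2$. Lemma 1 with $k=0$ and $J'=J$ gives the lower bound as $\xi\to0$.

The upper bound is the soft covering argument of information theory (Han and Verdú 1993). Let $n\ge e^{(I+\xi)d}$. If $\pi(T^c)\ge\epsilon/8$, the radial event in (2) separates $F$ from $G$ by $\epsilon/8-o(1)$.

Otherwise, draw $M'=\lceil e^{(I+\xi/2)d}\rceil$ points from $\pi(\cdot\mid T)$ and round them to a $1/d$-net of $T$. By (1) and a variance calculation, some realization gives an equally weighted mixture $f^\sharp$ with $\|f-f^\sharp\|_1\le\epsilon/4+o(1)$. Then $(F-G)\{f^\sharp>1\}\ge\epsilon/2-o(1)$.

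There are $\exp\{O(M'd\log d)\}=e^{o(n)}$ possible sets $\{f^\sharp>1\}$. By Hoeffding's inequality, their probabilities and that of the radial event can be estimated uniformly to within $o(1)$. This gives a consistent test. □

### 3.3 Proof of Theorem 1(c)

Here we cancel low-order structure, in the spirit of the moment matching of Diakonikolas, Kane, and Stewart (2017). Take $k=\lceil36a^2d\rceil$. As $\rho\to0$ we have $a\sim\rho$, $I\sim\rho/2$, and $J\sim\rho^2/2$. Hence $D^2=o(M)$ for small $\rho$ and then small $\xi$.

Approximate the exponential in $\mathcal K$ by its Taylor polynomial in $s$, and use $\|s^j\|_2\le(j/d)^{j/2}$. This gives
$$\|\mathcal K_>\|_2\lesssim\sum_{j>k}\big\{(1+o(1))\,ea\sqrt{d/j}\big\}^j\lesssim2^{-k}.$$
Also $\|\mathcal K-\mathcal K_>\|_\infty\le D\|\mathcal K\|_1\lesssim D$, so $\|\mathcal K_>\|_p^p\lesssim e^{d\Psi(p)}+M^{p-1}$.

Take $J'=2J/3$, so that $M^{p-1}\le e^{p(p-1)J'd}$. At $p=I/J'$, as $\rho\to0$,
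$$pa\to3/2,\qquad\Psi(p)\to\chi(3/2)=0.714\ldots,\qquad p(p-1)J'\to3/4 .$$
Thus Lemma 1 applies for small $\rho$ and all sufficiently small $\xi$, which proves the first claim.

For any kernel, the Cauchy–Schwarz argument of LMR's midpower lemma gives
$$\frac{E\,\mathbb D_K}{\sqrt{\varpi_0}}\le\Big[E\Big\{\int(f-1)(f'-1)\,dG\Big\}^2\Big]^{1/2}\le\frac{\|\mathcal K_>\|_2}M .$$
Since $\mathbb D_K\ge0$, some valid draw has $\mathrm{NCI}_K\lesssim n2^{-k}/M$. For small $\xi$ this tends to zero. □

*Remark 1.* For $k=0$ we have $E\,\mathbb D_K\le M^{-1}\sup_{u\in T}\tilde K(u,u)$, where
$$\tilde K(u,u')=E\{K(X,X')\mid U=u,\,U'=u'\}.$$
For LMR's two kernels at any fixed bandwidth, eigenvalue interlacing gives $\varpi_0\sim\|K\|^2$, the norm being that of $L_2(G\times G)$.

For the normal kernel $e^{-\kappa|x-x'|^2/4}$,
$$\tilde K(u,u)/\|K\|=\{(1+2\kappa)/(1+\kappa\sigma^2)^2\}^{d/4}\le(1-\rho^2)^{-d/4}.$$
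A nonvanishing index against all alternatives therefore requires $n\gtrsim\{(1+\rho)/(1-\rho)\}^{d/4}$. For a Pearson-normal kernel the ratio is $\lesssim e^{d/2}$, which requires $n\gtrsim(\sigma\sqrt e)^{-d}$. For small $\sigma$ both requirements exceed $e^{\mathcal Ed}$ exponentially, and the second is far worse. This agrees with the ranking that LMR observed.

## 4. CONSTRUCTION OF THE KERNEL

From now on $\sigma$ is small. Put $\alpha=(P-1)/4$ and $b=\alpha-c$. The identity $P(P-1)=4a^2$ and the inequality $4\rho\le(1+\rho)^2$ give $P\sigma^2\le1$. As $\sigma\to0$,
$$P\sigma^2\to1,\qquad c\to1/4,\qquad e^{-2J}/\sigma\to2/\sqrt e. \tag{5}$$

### 4.1 A Partly Pearsonized Kernel

Let $K^{(1)}$ be a multiple of LMR's midpower kernel $\int\ell_\theta(x)\ell_\theta(x')\,dW(\theta)$, with prior $W=N(0,vI_d)$ and $1/v=1+2c=P-2a\rho$. The associated distance is proportional to
$$\int\frac{(f_h^*-g_h^*)^2}{(g_h^*)^{1-2c}}\,dt,\qquad h^2=\sigma^2/\rho,$$
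where $f_h^*$ and $g_h^*$ are the Lebesgue densities of $F$ and $G$ smoothed by $N(0,h^2I_d)$. The power in the denominator is 0 for the normal kernel and 1 for the Pearson-normal kernel. Here it is close to $1/2$. Fractional weights also arise in multinomial testing (Valiant and Valiant 2017).

Before normalization, Gaussian integration shows that the squared norm of this kernel is $(1-\rho^2)^{-d}v^{-d}P^{-d/2}$. Its smoothed version is
$$(1-\rho^2)^{-d}(vP)^{-d/2}\exp\{\alpha\,u\cdot u'-b(|u|^2+|u'|^2)/2\}.$$
We choose the multiple so that
$$\tilde K^{(1)}(u,u')=\exp\{-cd+\alpha\,u\cdot u'-b(|u|^2+|u'|^2)/2\},\qquad V_0:=\|K^{(1)}\|^2=e^{-2Jd}. \tag{6}$$

### 4.2 Tapering

The kernel $K^{(1)}$ is unbounded, so a little distant mass can inflate the variance of $U_n$. We prevent this by tapering a Hermite expansion. Put $\tau=b\sigma^2/\rho$, $\varsigma^2=\sigma^2(1-\tau)$, and
$$\psi_\nu(x)=(1-\tau)^{-d/2}\Big\{\frac{\sigma^2}{\rho(1-\tau)}\Big\}^{|\nu|/2}e^{-\tau|x|^2/(2\varsigma^2)}H_\nu(x/\varsigma).$$
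The Hermite generating function gives $E\{\psi_\nu(X)\mid U=u\}=u^\nu e^{-b|u|^2/2}$. Define the nonnegative definite kernels
$$K_m(x,x')=e^{-cd}\alpha^m\sum_{|\nu|=m}\psi_\nu(x)\psi_\nu(x')/\nu! .$$
Then
$$\tilde K_m(u,u')=e^{-cd-b(|u|^2+|u'|^2)/2}\,(\alpha\,u\cdot u')^m/m! . \tag{7}$$

With $\zeta=\sigma^{3/2}$ and $S=\{|x|^2\le2d\}$, our test kernel is
$$K=K^\star+e^{-(J+1)d}L,\qquad K^\star=\sum_me^{-\zeta|m-\alpha d|}K_m, \tag{8}$$
where $L(x,x')=1_S(x)1_S(x')\Pi_{1/2}(x,x')$. The small second term detects low-order departures, and $L\le e^d$. We write $\mathbb D$ and $\mathbb D^\star$ for the distances based on $K$ and $K^\star$.

For $z\in\{1,e^\zeta,e^{-\zeta}\}$, put $K^{(z)}=\sum_mz^{m-\alpha d}K_m$. This is a Mehler series with parameter $1/3+\eta$, so its sum is a Gaussian kernel. For $z=1$ it is the kernel of Section 4.1, since the smoothed versions agree. Each $K^{(z)}-K^\star$ is nonnegative definite.

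Let $u_\pm=(u\pm u')/\sqrt2$, $\lambda_\pm=b\mp\alpha z$, and $\tau_\pm=\lambda_\pm\sigma^2/\rho$. Then $\tilde K^{(z)}$ is proportional to $\prod_\pm e^{-\lambda_\pm|u_\pm|^2/2}$. Both $\lambda_\pm$ are positive for $z=e^{-\zeta}$, so $K^\star$ is bounded. Gaussian integration in these coordinates shows that the smoothed version of $(K^{(z)})^2$ is
$$W_z(u,u')=e^{-2(c+\alpha\log z)d}\prod_\pm(1-\tau_\pm^2)^{-d/2}\exp\Big\{-\frac{\lambda_\pm|u_\pm|^2}{1+\tau_\pm}\Big\}.$$
As $\sigma\to0$ we have $\tau_-\to1/2$, while $\tau_+$, $\lambda_+\tau_+$, and $\alpha\zeta^2$ vanish. Hence, if $|u|^2=|u'|^2=qd$ and $y$ refers to the directions of $u,u'$,
$$\frac1d\log W_z=\frac12\log\frac43+2(q-1)(c+\alpha\log z)-(1+\eta)\frac{qy}{3\sigma^2}+\eta(1+q). \tag{9}$$

## 5. THE CLOSE PAIRS LEMMA

A small distance says that $\pi$ resembles $G$ at low frequencies. We need to conclude that two independent draws from $\pi$ are rarely close, which also involves high frequencies. The positivity of $\pi$ makes this possible.

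For $0\le\delta\le1/8$ and $1+4\delta\le B\le2$, define
$$\phi(r)=\frac12\log\Big(1-\frac r{2B}\Big)+\delta\log\Big(1-\frac rB\Big),\qquad\Gamma=\max_{0<r\le B}\Big\{\phi(r)+\frac12\log2r\Big\}.$$
The second term of $\phi$ is omitted when $\delta=0$. The maximum occurs at $r=B\{1-\sqrt{\delta/(1+\delta)}\}$, and
$$2\Gamma=\log B+\delta\log\delta-(1+\delta)\log(1+\delta). \tag{10}$$

*Lemma 2* (Close Pairs Lemma). Let $\gamma\ge2$ and $Q=1+4\gamma$, and let $m$ be an even integer within 2 of $\gamma d$. Let $\mu$ be a finite positive measure on the sphere, let $\mu_0$ be $A$ times the uniform distribution, and put
$$\Delta=\iint s^m\,d(\mu-\mu_0)\,d(\mu-\mu_0).$$
Suppose $0\le r\le3B/4$, or $\delta=0$ and $0\le r\le B$. Then, with $y=r/Q$,
$$(\mu\times\mu)\{1-s\le y\}\lesssim(1-y/2)^{d/2}e^{-d\phi(r)}\Big[A^2Q^{-d/2}e^{d\Gamma}+e^{d(B-1-4\delta)/3}\Delta\Big]. \tag{11}$$

*Proof.* See the Appendix. □

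*Remark 2.* This is a linear programming bound in the sense of Delsarte, Goethals, and Seidel (1977). For $\delta=0$ the proof is a quantitative form of the covering argument of Yudin (1997) and Navon and Samorodnitsky (2009). Related bounds have been applied to Gaussian energy (Cohn and de Courcy-Ireland 2018), to smoothing of codes and lattices (Debris-Alazard et al. 2023), and to random coding exponents (Barg and McGregor 2005).

The case $\delta=0$ is not enough for us. With $\gamma=\alpha$ its main term is $A^2P^{-d/2}$, which exceeds the required $\sigma^d$. Taking $\delta>0$ can make $\Gamma$ negative. The gain comes from a positive definite polynomial on a lower-dimensional sphere, a device related to that of Kabatiansky and Levenshtein (1978).

To apply the lemma, let $N_q(y)$ be the $\pi\times\pi$ measure of the pairs in $T_q$ whose directions satisfy $1-s\le y$. Put $\vartheta_q=e^{-\alpha\zeta|q-1|d}$.

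*Corollary 1.* The bound (11) holds for $N_q(y)$ in each of the following cases.

(i) $q=1$ and $\gamma=\alpha$, with $A\lesssim e^{\eta d}$ and $\Delta\lesssim\mathbb D^\star$.

(ii) $|q-1|\le\sigma^{1/4}$ and $\gamma=(1+b)q-1$, with $A\lesssim G(T_q)$ and $\Delta\lesssim e^{\eta d}\mathbb D^\star/\vartheta_q$.

*Proof.* Weight $\pi$ and $G$ by $\{|u|^2/(qd)\}^{m/2}e^{-b(|u|^2-qd)/2}$, and project them onto the sphere to obtain $\mu$ and $\mu_0$. The weight is $e^{o(d)}$ on $T_q$. By (7) and (8),
$$\mathbb D^\star\ge e^{-\zeta|m-\alpha d|}\,e^{c(q-1)d}\Pr\{\mathrm{Poisson}(\alpha qd)=m\}\,\Delta .$$
The Poisson probability is $\gtrsim\exp\{-d(\gamma-\alpha q)^2/(\alpha q)\}$. Since $\gamma=\alpha q$ in (i) and $|\gamma-\alpha q|\le1$ in (ii), the bounds on $\Delta$ follow.

In (i), the supremum of the weight is $\lesssim e^{dc^2/(2b)}$. In (ii), the product of the weight and the radial density of $G$ peaks at $|u|^2/d=(1+\gamma)/(1+b)+o(1)=q+o(1)$. These facts bound $A$. □

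## 6. POWER CONSIDERATIONS

### 6.1 The Distance Under an Alternative

*Proposition 1.* Let $\sigma$ be sufficiently small and $\sigma(1-\sigma)\le\sigma_1<\sigma$. Every sequence $F\in\mathcal M_\sigma$ with $\mathbb D(F,G)\le\sigma_1^d$ satisfies $\mathrm{TV}(F,G)\to0$.

*Proof. Step 1: close pairs.* We show that
$$N_1(y)\lesssim\Big\{\sigma_1^2\,\frac{1-y/2}{1-y/(2\sigma_1^2)}\Big\}^{d/2},\qquad0\le y\le\sigma^2. \tag{12}$$
Take $B=1+4\delta$. Write $\phi_\delta$ and $\Gamma_\delta$ for the corresponding $\phi$ and $\Gamma$, and $r_\delta$ for the maximizer.

On $[1/12,1/8]$, $r_\delta$ increases to $r_{1/8}=1$. By (10), $2\Gamma_\delta'\ge8/3-\log13>0$ on this interval, with $\Gamma_{1/12}=-0.003\ldots$ and $\Gamma_{1/8}=0.006\ldots$. Let $\delta_*$ be the zero of $\Gamma_\delta$, and let $r_*=r_{\delta_*}<1$. Then
$$\phi_{\delta_*}(r_*)=-\tfrac12\log2r_*>\phi_0(r_*).$$
By continuity, there are absolute constants $\delta_1\in(1/12,\delta_*)$ and $r_1\in(r_*,1)$ with $\phi_{\delta_1}(r_1)>\phi_0(r_1)$. Now
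$$(\phi_\delta-\phi_0)'(r)=\frac{\delta r(8\delta-r)}{(2-r)(2B-r)(B-r)},$$
so the difference starts at zero, increases, and then decreases. Hence $\phi_{\delta_1}\ge\phi_0$ on $[0,r_1]$.

If $Py\le r_1$, use Corollary 1(i) with $\delta_1$. Since $\Gamma_{\delta_1}<0$, the bracket in (11) is $\lesssim\sigma_1^d$ for small $\sigma$. Also $\phi_{\delta_1}(Py)\ge\phi_0(Py)\ge\phi_0(y/\sigma_1^2)$. This gives (12).

If $Py>r_1$, use Corollary 1(ii) with $q=1$, so that $Q=P-4c$. For small $\sigma$, $Qy$ lies in $[(r_*+r_1)/2,1]$. Choose $\delta$ with $r_\delta=Qy$. Then $\Gamma_\delta$ exceeds a positive absolute constant, and the bracket in (11) is $\lesssim Q^{-d/2}e^{d\Gamma_\delta}$. Thus $N_1(y)\lesssim\{2y(1-y/2)\}^{d/2}$. This implies (12), because $2t(1-t/2)\le1$ at $t=y/\sigma_1^2$.

*Step 2: a truncated density.* Let $f^\circ=\int_T\ell_u^\circ\,d\pi(u)$, with $\ell_u^\circ$ now formed using $\sigma_1$ and $\rho_1=1-\sigma_1^2$.

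Fix $x$, and draw two points independently from the measure proportional to $\ell_u^\circ(x)\,d\pi(u)$ on $T$. Each has cosine $\sqrt{\rho_1}+o(1)$ with $x$. The expectation of their mutual cosine is the squared length of their mean direction, so it is at least $\rho_1-o(1)$. By Markov's inequality, pairs with $y\le\sigma^2$ have probability bounded away from zero.

We may therefore restrict to such pairs in $\int(f^\circ)^2dG$ at the cost of a constant factor. By (1), (3), and (12), summing over intervals of $y$ of length $1/d$,
$$\|f^\circ\|_2^2\lesssim\sigma_1^{-2d}\sup_{y\le\sigma^2}\Big\{\sigma_1^2\,\frac{1-y/(2\sigma_1^2)}{1-y/2}\Big\}^{d/2}N_1(y)\lesssim1 .$$

*Step 3: total variation.* Let $k=\lfloor d/100\rfloor$. By (8), $\mathbb D_L\le e^{(1-\mathcal E)d}\le e^{-d}$ for small $\sigma$. Thus every polynomial $p$ of degree at most $2k$ satisfies
$$\Big|\int_Sp\,d(F-G)\Big|\le2^ke^{-d/2}\|p\|_2. \tag{13}$$
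Taking $p=1$ and $p=(|x|^2-d)^2$, and using (2), gives $\pi(T)\to1$.

Apply to $f^\circ$ the Ornstein–Uhlenbeck operator with correlation $\sqrt{\rho/\rho_1}<1$, and call the result $f^*$. If $f$ is the density of $F$, then $0\le f^*\le f$ and $\int(f-f^*)dG\to0$. By Step 2, $\|f^*\|_2\lesssim1$, and the part of $f^*$ of Hermite degree above $k$ tends to zero in $L_2$.

Let $|\psi|\le1$, and let $p$ be its projection onto degrees at most $k$. Hypercontractivity gives $\|p\|_4\le3^{k/2}$. Since $G(S^c)\le(2/e)^{d/2}$, the norm $\|p1_{S^c}\|_2$ is exponentially small. Applying (13) to $p^2$ gives $\int_Sp^2f\,dG\le1+o(1)$, so $\int_S|p|(f-f^*)dG\to0$ by Cauchy–Schwarz. Consequently, up to errors that vanish uniformly in $\psi$,
$$\int\psi f\approx\int\psi f^*\approx\int pf^*\approx\int_Spf^*\approx\int_Spf\approx\int_Sp\approx\int\psi ,$$
all integrals being with respect to $G$. □

### 6.2 The Variance Under an Alternative

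To pass from the noncentrality index to actual power, we must control $V(F)=\iint K^2\,dF\,dF$.

*Proposition 2.* For sufficiently small $\sigma$ and all $F\in\mathcal M_\sigma$,
$$V(F)\lesssim V_0\{1+\sigma^{-d}\,\mathbb D(F,G)\}.$$

*Proof.* The second term of (8) is bounded by $\sqrt{V_0}$, so it suffices to treat $K^\star$. If $\Theta$ is its feature map, then $\{\iint(K^\star)^2dF\,dF\}^{1/2}$ is the Hilbert–Schmidt norm of $\int\Theta\otimes\Theta\,dF$. It is therefore subadditive in $\pi$. On any piece of $\pi$ we may replace $K^\star$ by any $K^{(z)}$, since the Hilbert–Schmidt norm is monotone on nonnegative definite operators.

For each $q$, let $z(q)=e^{-\zeta}$ if $q\ge1$, and $z(q)=e^\zeta$ otherwise. If $|u|^2=qd$ with $|q-1|>\sigma^{1/4}$, then (9) gives
$$W_{z(q)}(u,u)\le\exp\{d(1-\sigma^{-1/4}/3)\}\le V_0 .$$
This part of $\pi$ contributes at most $\sqrt{V_0}$ to the norm.

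Cover the rest by $O(d^{1/3})$ shells $T_q$, and fix one. Use Corollary 1(ii), for which $Q\sigma^2=1+\eta$, and put $r=Qy$. On this shell, (9) gives $W_1\lesssim\bar W$ and $W_{z(q)}\lesssim\vartheta_q^2\bar W$, where
$$\bar W(y)=\exp\big[d\big\{\tfrac12\log\tfrac43+\eta-(1-\eta)r/3\big\}\big].$$
Up to $e^{o(d)}$, the integral of each kernel over the shell is at most the supremum in $y$ of its product with $N_q(y)$. There are three ranges.

*The range $r\le2$.* Take $\delta=0$ and $B=\max(1,r)$ in (11). For $1\le r\le2$ the first term is $\lesssim N_q^G(y)$, the value of $N_q(y)$ when $\pi=G$. All other terms, multiplied by $\bar W$, are
$$\lesssim\exp\big[d\big\{\tfrac12\log\tfrac83-\tfrac13+\eta\big\}\big](\sigma^d+\Delta).$$
For $r\le1$ this uses the convexity of $-r/3-\frac12\log(1-r/2)$. The constant in the exponent is $0.157\ldots$, whereas (5) gives $V_0=\sigma^de^{d(0.193\ldots+\eta)}$.

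*The range $r>2$, $y\le\sqrt\sigma$.* With $\mu$ as in Corollary 1,
$$(1-y)^mN_q(y)\lesssim\iint s^md\mu\,d\mu\lesssim A^2(e\gamma)^{-d/2}+\Delta\lesssim e^{\eta d}V_0+\Delta .$$
Here $(1-y)^m\gtrsim e^{-(1+\eta)rd/4}$, and $\frac12\log\frac43-r/12<-0.022$.

*The range $y>\sqrt\sigma$.* Here $\bar W\le e^{-d}V_0$.

Put $R_q=e^{-0.02d}\sigma^{-d}\Delta$. In all three ranges, the terms other than $N_q^G$ contribute $\lesssim V_0(1+R_q)$.

On the shell, $W_1$ is a decreasing function of $y$ up to $e^{o(d)}$. Hence $W_1N_q^G\lesssim\iint W_1\,dG\,dG=V_0$. Maximizing $\frac12\log2r-r/3$ also gives $\bar WN_q^G\lesssim e^{\eta d}V_0$. Using the better of $W_1$ and $W_{z(q)}$, the shell contributes a squared norm
$$\lesssim V_0(1+R_q)\min\{1,\vartheta_q^2e^{\eta d}\}.$$
If $R_q\le1$, this is $\lesssim V_0$. Otherwise it is $\lesssim V_0\sigma^{-d}\mathbb D^\star$, because $\Delta\lesssim e^{\eta d}\mathbb D^\star/\vartheta_q$. Summing the norms over the shells finishes the proof. □

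### 6.3 Proof of Theorem 1(b)

The Hoeffding decomposition gives $E_FU_n=\mathbb D$ and
$$\operatorname{var}_F(U_n)\le4V(F)/n^2+4\mathbb D\sqrt{V(F)}/n .$$
Let $n\ge e^{(\mathcal E+\xi)d}$, where we may take $\xi\le\sigma$. By (6), $\sqrt{V_0}/n\le\sigma^de^{-\xi d}$. Since $V(G)\le4V_0$, the critical value is $O(\sigma^de^{-\xi d})$.

Apply Proposition 1 with $\sigma_1=\sigma e^{-\xi/2}$. For large $d$, every alternative has $\mathbb D>\sigma^de^{-\xi d/2}$. Proposition 2 then gives $\sqrt{V(F)}/(n\mathbb D)\lesssim e^{-\xi d/2}$. Thus $U_n/\mathbb D\to1$ in probability, uniformly over the alternatives, and the power tends to one. Part (a) supplies the matching lower bound. □

## 7. CONCLUDING DISCUSSION

For narrow components, the design method of LMR leads to a test whose sample size exponent cannot be improved by any procedure. Its bandwidth is set by the component width and does not depend on $n$, as their numerical study suggested. Its weighting lies about halfway between the two that they compared. For heavily overlapping components, no kernel achieves the best exponent as measured by the noncentrality index.

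Several questions remain. We have not computed $\sigma_0$, and the proof as written gives a very small value. Above $\sigma_0$ we have only the bounds in (a) and (c). They show that the exponent, if it exists for every $\sigma$, is not an analytic function of $\sigma$, but they do not locate the transition. The negative statements about kernels in Theorem 1(c) and Remark 1 concern the index, whereas all statements about $n^*$ concern exact power. Finally, like LMR's power study, ours assumes a fully specified null distribution.

## APPENDIX: PROOF OF LEMMA 2

Averaging $\mu$ with its antipodal image leaves $\Delta$ unchanged and reduces the left side of (11) by at most a factor of four. We therefore assume that $\mu$ is symmetric.

Put $\beta=B/Q\le1/4$, $t_0=\sqrt{1-\beta}$, $l=2\lfloor\delta d/2\rfloor$, $p=\lceil\sqrt d\rceil$, and $\varphi(t)=(t-t_0)_+^p$. With $z$ uniform on the sphere, $t=z\cdot\omega$, and $t'=z\cdot\omega'$, define
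$$\Phi(s)=\beta^{-d/2-l}\int\varphi(t)\varphi(t')(s-tt')^l\,dz .$$
This kernel is pointwise nonnegative. It is also nonnegative definite, since $s-tt'$ is the inner product of the projections of $\omega,\omega'$ onto $z^\perp$. Let $\Phi_0(y)=(1-y/2)^{-d/2}e^{d\phi(Qy)}$. Below, $E$ refers to uniform directions.

*Step 1: the size of $\Phi$.* In the stated range, $\Phi\gtrsim\Phi_0$. To see this, restrict the two coordinates of $z$ in a plane containing $\omega,\omega'$ to a square of side of order $1/d$ on which $t,t'\in[t_0+1/d,\,t_0+4/d]$. This region has measure (3) up to $e^{o(d)}$. On it, $\varphi\ge d^{-p}$ and $s-tt'=\beta-y+O(1/d)$.

For an upper bound, reflect the component of $\omega'$ in $z^\perp$. This shows that, for even $j\ge0$, the region $s-tt'<0$ contributes no more to $E[\Phi s^j]$ than its complement. On the complement, $0\le s-tt'\le\beta-y$. Hence, by (3), uniformly in $j$,
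$$E[\Phi s^j]\lesssim E[\Phi_0s^j;\,y\le\beta]. \tag{A.1}$$
In particular, $E\Phi\lesssim Q^{-d/2}e^{d\Gamma}$.

The coefficient of $y^i/i$ in $-d^{-1}\log\Phi_0$ is $\frac12(2\beta)^{-i}-\frac122^{-i}+\delta\beta^{-i}$. It increases with $i$ from
$$\gamma'=\frac14\Big(\frac{1+4\delta}\beta-1\Big)=\gamma-\frac{B-1-4\delta}{4\beta}.$$
Thus $\Phi_0$ is decreasing and $\Phi_0\le s^{\gamma'd}$. Since $-\log(1-\beta)\le4\beta/3$, (A.1) yields
$$E[\Phi s^j]\lesssim C_d\,E[s^{m+j}],\qquad C_d=e^{d(B-1-4\delta)/3}. \tag{A.2}$$

*Step 2: a differential inequality.* As a function of $\omega$, the integrand defining $\Phi$ is a nonnegative multiple of $g=\varphi(t)v^l$, where $v$ is a coordinate orthogonal to $z$. The spherical Laplacian satisfies
$$-\nabla^2g=v^l\big\{(d-1+2l)t\varphi'-(1-t^2)\varphi''+l(l+d-2)\varphi\big\}-l(l-1)\varphi v^{l-2}.$$
On the support, $v^2\le\beta$.

Put $\lambda=p/(t-t_0)$. The first two terms in braces, divided by $\varphi$, equal
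$$(d-1+2l)t\lambda-(1-t^2)(1-1/p)\lambda^2 .$$
For $t\ge t_0+d^{-1/4}$ this is at most $o(d^2)$. Otherwise, maximizing over $\lambda$ bounds it by $d^2\{(1+2\delta)^2(1-\beta)/(4\beta)+o(1)\}$. Since
$$\frac{(1+2\delta)^2(1-\beta)}{4\beta}+\delta(1+\delta)-\frac{\delta^2}\beta=\gamma'\le\gamma ,$$
we obtain, pointwise,
$$-\nabla^2\Phi\le\Lambda_0\Phi,\qquad\Lambda_0=\{\gamma+o(1)\}d^2. \tag{A.3}$$

*Step 3: comparison of eigenvalues.* Let $\hat\Phi_k$ and $h_k^{(j)}$ be the eigenvalues of the kernels $\Phi$ and $s^j$ on spherical harmonics of degree $k$. Let $D_k$ be the dimension of that space. We claim that
$$\hat\Phi_k\lesssim C_dh_k^{(m)}\quad\text{for even $k$ with }k(k+d-2)\le\Lambda_0+1. \tag{A.4}$$
For even $i\le j$, the Funk–Hecke formula and the dimension formula give
$$\frac{h_{i+2}^{(j)}}{h_i^{(j)}}=\frac{j-i}{j+i+d},\qquad\frac{D_{i+2}}{D_i}=\frac{2i+d+2}{2i+d-2}\cdot\frac{(i+d-1)(i+d-2)}{(i+1)(i+2)} .$$
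By (A.2),
$$D_k\hat\Phi_kh_k^{(j)}\lesssim C_d\sum_{i\le m}D_ih_i^{(m)}h_i^{(j)},$$
where the sum is over even $i$. It suffices to choose $j$ so that term $k$ is within $e^{o(d)}$ of the largest.

Successive terms have ratio $\varrho_i(j-i)/(j+i+d)$, where
$$\varrho_i=\frac{D_{i+2}}{D_i}\,\frac{m-i}{m+i+d}$$
is decreasing. For $k=0$, take $j=0$. If $\varrho_{k-2}>1$, take the least even $j\ge k$ for which the ratio at $i=k-2$ is at least one. Minimality makes the ratio at $i=k$ less than one, so term $k$ is largest.

If $\varrho_{k-2}\le1$, let $j\to\infty$. When $i/d\to\kappa$,
$$\varrho_i\to\frac{(1+\kappa)^2(\gamma-\kappa)}{\kappa^2(\gamma+\kappa+1)},$$
which crosses one at $\kappa(1+\kappa)=\gamma$. The restriction on $k$ therefore puts it within $o(d)$ of the mode. The intervening ratios tend to one, and (A.4) follows.

*Step 4: conclusion.* Let $a_k\ge0$ be the squared norm of the degree $k$ component of $\mu$. It vanishes for odd $k$. Because $\mu$ is positive, we can integrate (A.3) against $\mu\times\mu$ to get
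$$\sum_kk(k+d-2)\hat\Phi_ka_k\le\Lambda_0\sum_k\hat\Phi_ka_k .$$
These series converge because $\Phi$ and $-\nabla^2\Phi$ are continuous nonnegative definite kernels. By Markov's inequality,
$$\iint\Phi\,d\mu\,d\mu\le(\Lambda_0+1)\sum_{k(k+d-2)\le\Lambda_0+1}\hat\Phi_ka_k .$$

Writing $|\mu|$ for total mass, we have $a_0\le2A^2+2(|\mu|-A)^2$ and
$$\Delta=h_0^{(m)}(|\mu|-A)^2+\sum_{k\ge2}h_k^{(m)}a_k .$$
By (A.4), therefore,
$$\iint\Phi\,d\mu\,d\mu\lesssim A^2Q^{-d/2}e^{d\Gamma}+C_d\Delta .$$
By Step 1, the left side is $\gtrsim\Phi_0(y)\,(\mu\times\mu)\{1-s\le y\}$. This is (11). □
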